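# Wavelet Screening of Additive Models with Singularities under Arbitrary Gaussian Correlation, and a Matching Hardness Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for marginal feature screening usually require every relevant covariate to have a large marginal effect, and correlation can destroy this property. We study sparse additive models with a sub-Gaussian response and a Gaussian copula design whose correlation matrix is arbitrary, possibly singular. The $s$ components are bounded and piecewise smooth. They and their partial sums obey a self-similarity condition of order $H\ge 1/2$, where jumps correspond to $H=1/2$ and kinks to $H=3/2$. We prove that one pass of marginal wavelet thresholding, followed by removal of near-duplicates, returns at most $s$ covariates that explain the regression function up to squared error $\{\log(np)/n\}^{\min(1,1/H)}$. This holds apart from an arbitrarily small power of $n$ and a factor polynomial in the complexity of the model, and it needs no marginal signal or eigenvalue condition. Unless $\mathrm{NP}\subset\mathrm{P/poly}$, no polynomial-time method that returns $O(s)$ covariates has a better worst-case exponent, although exhaustive search attains exponent one on the hard instances. Smoother components are therefore harder to screen, with a transition at $H=1$.

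## 1. Introduction

Feature screening reduces a regression problem with many covariates by examining them one at a time. The score of a covariate may be its correlation with the response (Fan and Lv 2008), the size of a spline fit (Hall and Miller 2009; Fan, Feng, and Song 2011), or the gain from a decision stump (Klusowski and Tian 2021). Fonseca, Morettin, and Pinheiro (2024) sort the responses along each covariate and use the energy of the thresholded wavelet coefficients. Their simulations, which include strongly correlated covariates, favor wavelets when the link has sharp local features.

The guarantees for these methods concern marginal signals. A covariate that matters jointly can have no marginal signal, and an irrelevant proxy can have a large one. The first possibility is excluded by a faithfulness assumption (Genovese et al. 2012), and the second is controlled by conditions on the design. Joint methods for additive models use compatibility conditions to obtain fast rates (Meier, van de Geer, and Bühlmann 2009), or search over subsets (Wahl 2014).

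For linear models, some restriction is unavoidable, because variable selection is computationally hard in general (Zhang, Wainwright, and Jordan 2014; Foster, Karloff, and Thaler 2015; Gao and Aragam 2025). Positive results for ill-conditioned designs assume, for example, few outlying eigenvalues (Kelner et al. 2023) or a random support (Chandrasekaran, Meka, and Stavropoulos 2025).

This article shows that, for Gaussian copulas, singularities in the components can replace all conditions on the correlation matrix. Their order determines the best error exponent attainable in polynomial time with a list of $O(s)$ covariates, and marginal wavelet coefficients attain it.

### 1.1. Screening Risk

We observe $n$ independent copies of $(\mathbf X,Y)$. Each $X_j$ is an unknown strictly increasing function of $Z_j$, where $\mathbf Z\sim N_p(\mathbf 0,\boldsymbol\Sigma)$ has unit variances. The regression function is

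$$F=\mathrm E(Y\mid\mathbf X)=\mu+\sum_{j\in\mathcal M_*}f_j(Z_j),\qquad s=|\mathcal M_*|\ge1. \tag{1}$$

When $\boldsymbol\Sigma$ is arbitrary, $\mathcal M_*$ need not be identifiable. We therefore judge a set $\mathcal M$ by what is lost when all other covariates are discarded:

$$\mathcal R(\mathcal M)=\inf_{c,\,(g_j)}\mathrm E\Big\{F-c-\sum_{j\in\mathcal M}g_j(X_j)\Big\}^2 .$$

The goal is a set of at most $s$ covariates with small risk. Such a set must contain every covariate that has no good substitute.

### 1.2. Proposed Method

Fix an integer $K\ge4$ and a Daubechies wavelet $\psi\in C^K$ with at least $K$ vanishing moments and support in $[0,D]$ (Daubechies 1992). Let $B$ bound the sub-Gaussian scale of $Y$, as in C2 below, and put

$$L=\log(np),\qquad b=n^{1/K},\qquad \lambda=C_0B\sqrt{L/n},$$

where $C_0\ge2$ is a sufficiently large constant depending on $\psi$. For the wavelet supported on $[x,x+D2^{-l}]$, define its *depth* as

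$$\nu(l,x)=\min\{2^lx,\;2^l(1-x)-D\}.$$

Away from the ends of $[0,1]$, the depth is of the order of the frequency $2^l$. The angle between two covariates is $\vartheta(j,j')=\arccos|\Sigma_{jj'}|$. We estimate it by $\hat\vartheta(j,j')=\frac\pi2(1-|\hat\tau_{jj'}|)$, where $\hat\tau_{jj'}$ is Kendall's coefficient.

---

**Algorithm 1** Finest-scale wavelet screening

1. For each $j$, let $Y_{j,(1)},\dots,Y_{j,(n)}$ be the responses sorted by $X_j$. For all integers $l\ge0$ and $i$ with $2^l\le n/L$ and $\nu(l,i/n)>0$, compute
$$\hat\beta_j(l,i)=\frac{2^{l/2}}n\sum_{q=1}^n\psi\{2^l(q-i)/n\}\,Y_{j,(q)} .$$
2. Let $w_j$ be the largest depth $\nu(l,i/n)$ for which $|\hat\beta_j(l,i)|>\lambda$, or $0$ if there is none.
3. Start from $\hat{\mathcal M}=\emptyset$ and visit the covariates with $w_j\ge b$ in decreasing order of $w_j$. Add $j$ if $\hat\vartheta(j,j')>2b^2/w_j$ for every $j'$ already in $\hat{\mathcal M}$.

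---

The algorithm uses the covariates only through their ranks. With the fast Fourier transform it takes $O\{pn\log n\,(\log n+|\hat{\mathcal M}|)\}$ operations. Its utility is the finest scale at which a coefficient survives, in place of the energy used by Fonseca, Morettin, and Pinheiro (2024).

The rate has a simple explanation. A singularity of order $H$ has coefficients of size $r^H$ at width $r$, so it is visible down to $r\approx n^{-1/(2H)}$. A covariate at angle $\vartheta$ from the active one sees the singularity blurred at width $\vartheta$. The finest surviving coefficient therefore belongs to a covariate within angle about $r$, and using that covariate as a substitute costs about $r^{2\min(H,1)}$. The main work is to handle nearly collinear active covariates, whose contributions can cancel at many scales at once.

Several ingredients have precedents. That a discontinuity survives smooth confounding is the principle of regression discontinuity designs (Hahn, Todd, and van der Klaauw 2001). Preferring the narrowest significant window comes from Baranowski, Chen, and Fryzlewicz (2019), and grouping correlated covariates appears in Bühlmann et al. (2013). High Hermite degrees have been used to decorrelate Gaussian variables (Oymak and Soltanolkotabi 2020), and multiscale merging of nearly parallel directions has been used to learn neural networks (Chen et al. 2023). Our control of cancellation rests on an inequality of Vybíral (2020). Reductions from set cover to sparse regression go back to Arora et al. (1997) and Foster, Karloff, and Thaler (2015).

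Section 2 states the conditions, Section 3 gives the two bounds, and Section 4 applies them to standard test functions. Proofs are in the appendices.

*Notation:* $\Phi$ and $\varphi$ are the standard normal distribution function and density, and $\|\cdot\|$ is the Gaussian $L^2$ norm. The entrywise product of matrices is $\circ$, and $\boldsymbol\Sigma^{\circ N}$ is the entrywise power. We set $\gamma=\min(1,1/H)$. The constants $c,C$ may change between occurrences. Unless stated otherwise, they depend only on $\psi,K,H$.

## 2. Self-Similar Components

Let $e_N$ be the orthonormal Hermite polynomials, and write $g=\sum_N\hat g(N)e_N$. For $0<r\le1$, define

$$T_r(g)^2=\sum_{N\ge r^{-2}}\hat g(N)^2 .$$

This measures the part of $g$ that varies on scales finer than $r$. In particular, $T_1(g)$ is the standard deviation of $g$. Since $e_N'=\sqrt N e_{N-1}$,

$$T_r(g)\le C_q\,r^q\|g^{(q)}\|\qquad\text{whenever } r^{-2}\ge q. \tag{2}$$

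For a function $G$ of $\mathbf Z$, let $T_r(G)$ be the norm of its projection on the Hermite degrees $N\ge r^{-2}$. Mehler's identity $\mathrm E\{e_N(Z_v)\mid Z_u\}=\Sigma_{uv}^Ne_N(Z_u)$ gives

$$T_r\Big\{\sum_v g_v(Z_v)\Big\}^2=\sum_{N\ge r^{-2}}\mathbf x_N^T\boldsymbol\Sigma^{\circ N}\mathbf x_N,\qquad \mathbf x_N=(\hat g_v(N))_v . \tag{3}$$

A single parameter $\kappa\ge2$ bounds the complexity of the model. Fix $H\ge1/2$.

**C1** Model (1) holds for some correlation matrix $\boldsymbol\Sigma$, with $s\le\kappa$ and $|f_j|\le1$.

**C2** $\mathrm E\{\exp(Y^2/B^2)\mid\mathbf X\}\le2$, where $1\le B\le\kappa$.

**C3** Outside a set $S_j$ of at most $\kappa$ points, $f_j$ is $C^K$ and satisfies $|f_j^{(q)}(z)|\le\kappa\,d_j(z)^{-q}$ for $1\le q\le K$. Here $d_j(z)=\min\{1,\operatorname{dist}(z,S_j)\}$.

**C4** $T_r(f_j)\le\kappa r^H$ for all $r\le1$. Moreover, every partial sum $g(z)=\sum_{j\in A}f_j(\pm z)$, for any $A\subset\mathcal M_*$ and any signs, satisfies

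$$T_r(g)\le\kappa\,(r/r')^H\,T_{r'}(g),\qquad 0<r'\le r\le1. \tag{4}$$

Condition C4 says that the smoothness is $H$ and no more. It resembles the self-similarity conditions used for adaptive confidence sets (Picard and Tribouley 2000; Giné and Nickl 2010). It does not involve $\boldsymbol\Sigma$. It also imposes no signal strength, since (4) is homogeneous in $g$ and allows $g$ to be constant.

**Proposition 1.** *Fix $\alpha\ge0$ and $t_0>0$, and put $H=\alpha+1/2$. Let $k\ge2$ and $|f_j|\le1$. In each case below, C3 and C4 hold for all $\kappa\ge Ck^C$, where $C$ depends only on $\alpha,t_0,K$.*

*(a) The number $\alpha$ is an integer. Each $f_j$ is a spline of degree $\alpha$ with simple knots, is constant on each side of $[-t_0,t_0]$, and has $|f_j^{(\alpha)}|\le1$. There are at most $k$ knots in total, and they may be arbitrarily close.*

*(b) Each $f_j(z)=\chi_{j0}(z)+\sum_{i\ge1}\chi_{ji}(z)(z-t_{ji})_+^\alpha$ has at least one singular term, with at most $k$ such terms in total. The $\chi_{ji}$ and their derivatives up to order $\max(K,\lfloor H\rfloor+1)$ are continuous and bounded by $k$. For $i\ge1$, $\chi_{ji}$ vanishes outside $[-t_0,t_0]$ and $|\chi_{ji}(t_{ji})|\ge1/k$. All the points $\pm t_{ji}$ are at least $1/k$ apart.*

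*(c) Each $f_j=a_jf$, where $|a_j|\le1$ is arbitrary and $f$ is a single function as in (b), with $|f|\le1$.*

*Proof.* See Appendix E. □

## 3. Screening under Arbitrary Correlation

**Theorem 1.** *Assume C1–C4 and $n\ge\max(n_0,\kappa)$, where $n_0$ depends only on $\psi$ and $K$. With probability at least $1-1/n$, Algorithm 1 returns a set with $|\hat{\mathcal M}|\le s$ and*

$$\mathcal R(\hat{\mathcal M})\le C\,\kappa^{10K+30}\,n^{14/K}\Big\{\frac{\log(np)}n\Big\}^{\min(1,\,1/H)} . \tag{5}$$

*Proof.* See Appendix C. □

The factor $n^{14/K}$ is an arbitrarily small power of $n$ when $K$ is large. The bound is uniform in $\boldsymbol\Sigma$, and the algorithm is not told $s$, $\kappa$, $H$, $\boldsymbol\Sigma$ or the marginal distributions. The following sure screening statement is immediate.

**Corollary 1.** *On the event of Theorem 1, $\hat{\mathcal M}$ contains every $j$ for which $\min\{\mathcal R(\mathcal M):j\notin\mathcal M,\ |\mathcal M|\le s\}$ exceeds the right side of (5). If this holds for all $j\in\mathcal M_*$, then $\hat{\mathcal M}=\mathcal M_*$.*

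The core of Theorem 1 is a deterministic statement about the marginal regressions $m_j(z)=\mathrm E(F\mid Z_j=z)$. It says that each active covariate needs a substitute only to the resolution at which its marginal regression has visible detail. We set $\vartheta(u,\emptyset)=\infty$.

**Proposition 2.** *Assume C1, C4, $\kappa\le b$ and $n\ge n_0$. Let $n^{-1/2}\le\epsilon\le1$ and $a\ge b$. Suppose that for each $u\in\mathcal M_*$ there is $r_u\in(0,b^{-2}]$ with*

$$T_{r_u}(m_u)\le\epsilon,\qquad \min\{1,\vartheta(u,\mathcal M)\}\le a\,r_u .$$

*Then $\mathcal R(\mathcal M)^{1/2}\le C\kappa^{5K+12}ab^3\epsilon^\gamma$.*

*Proof.* See Appendix B. □

The exponent in (5) cannot be improved, even for a known common link and known marginals. Consider

$$\mathbf X=\mathbf Z,\qquad Y=\sum_{j\in\mathcal M_*}a_jf(Z_j)+\varepsilon,\qquad \sum_j|a_j|\le1, \tag{6}$$

with $\varepsilon\sim N(0,1)$ independent of $\mathbf Z$. Condition C2 then holds with $B=3$. A rule may be randomized and may be given $s$ and $\boldsymbol\Sigma$. A polynomial-time rule runs in time polynomial in $n$ and $p$, on data rounded to polynomially many bits.

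**Theorem 2.** *Let $|f|\le1$, $T_1(f)>0$ and $T_r(f)=O(r^H)$. Fix $\eta>0$ and $\Lambda\ge1$. Suppose that, for all $n,p,\boldsymbol\Sigma$ and all models (6), a rule returns with probability at least $2/3$ a set satisfying*

$$|\hat{\mathcal M}|\le\Lambda s,\qquad \mathcal R(\hat{\mathcal M})\le\Lambda p^\Lambda\, n^{-\min(1,1/H)-\eta}. \tag{7}$$

*If $H\le1$, no such rule exists. If $H>1$ and the rule runs in polynomial time, then $\mathrm{NP}\subset\mathrm{P/poly}$.*

*In contrast, for $s\le n$, exhaustive least squares in (6) returns at most $s$ covariates with risk at most $Cs\log(np)/n$, with probability at least $1-1/n$.*

*Proof.* See Appendix D. □

Call $\gamma'\ge0$ attainable for $f$ if some polynomial-time rule returns, in every model (6) and with probability at least $2/3$, at most $\Lambda s$ covariates with risk at most $\Lambda\{s\log(3p)\}^\Lambda n^{-\gamma'}$, for some constant $\Lambda$. Let $\gamma^*(f)$ be the supremum of the attainable exponents.

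**Corollary 2.** *Assume $\mathrm{NP}\not\subset\mathrm{P/poly}$. Let $f$ be as in Proposition 1(c), with functions $\chi$ that have bounded derivatives of every order. Then*

$$\gamma^*(f)=\min\Big\{1,\frac2{2\alpha+1}\Big\}.$$

*Proof.* Theorem 2 gives the upper bound. For the lower bound, apply Theorem 1 with $K$ large and $\kappa=C_{f,K}\,s$. When $n<\max(n_0,\kappa)$, return the empty set. □

## 4. Test Functions

Fonseca, Morettin, and Pinheiro (2024) simulate a common-link model using the test functions of Donoho and Johnstone (1994). Table 1 gives the exponents for such links under Gaussian copulas. Each test function on $[0,1]$ is composed with $\Phi$ and rescaled.

**Table 1.** Polynomial-time screening exponents, assuming $\mathrm{NP}\not\subset\mathrm{P/poly}$.

| Link | Singularity | $H$ | $\gamma^*$ |
|---|---|---|---|
| Blocks, HeaviSine | jump | $1/2$ | $1$ |
| Corollary 2 with $\alpha=1/2$ | square-root cusp | $1$ | $1$ |
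| Bumps | kink | $3/2$ | $2/3$ |
| Corollary 2 with $\alpha=3$ | cubic spline knot | $7/2$ | $2/7$ |
| Identity | none | $\infty$ | $0$ |

The last row follows from Theorem 2, because (2) gives $T_r(\Phi)=O(r^H)$ for every $H$. The Doppler function does not satisfy C3 and is not covered.

## 5. Conclusion

For additive models with self-similar singularities and a Gaussian copula, marginal wavelet coefficients suffice to find a nearly sufficient set of at most $s$ covariates, whatever the correlation matrix. Under a standard complexity assumption, joint fitting cannot improve the worst-case exponent in polynomial time.

These results concern exponents. The constants and the power of $\kappa$ in (5) are large, and we make no claim about small samples. The hardness bound is a worst case over $\boldsymbol\Sigma$ and applies to lists of length $O(s)$. Much longer lists and other copulas remain to be studied.

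## Appendix A. Auxiliary Lemmas

Throughout, $n_0$ is large enough that $b$ exceeds $2\sqrt{\log n}$, $2K$, and any required constant depending on $\psi$ and $K$.

**Lemma 1** (Vybíral 2020). *Let $\mathbf A$ be an $s\times s$ correlation matrix and let $\mathbf A'\succeq0$. Then $\mathbf A'\circ\mathbf A\circ\mathbf A\succeq\mathbf A'/s$.*

*Proof.* Write $A_{uv}=\mathbf y_u^T\mathbf y_v$ with unit vectors in $\mathbb R^s$, and put $\mathbf M=\sum_vx_v\mathbf y_v\mathbf y_v^T$. Then

$$\mathbf x^T(\mathbf A\circ\mathbf A)\mathbf x=\operatorname{tr}(\mathbf M^2)\ge(\operatorname{tr}\mathbf M)^2/s=\Big(\sum_vx_v\Big)^2\Big/s .$$

Thus $\mathbf A\circ\mathbf A\succeq\mathbf 1\mathbf 1^T/s$, and the Schur product theorem completes the proof. □

**Lemma 2.** *Assume C1. Let $u\in A\subset\mathcal M_*$, with $\Sigma_{uv}\ge\cos(1/b)$ for all $v\in A$. If $r^{-2}\ge2K$, then*

$$T_r\Big(\sum_{v\in A}f_v\Big)\le2^K\sqrt s\;T_r\Big\{\sum_{v\in A}f_v(Z_v)\Big\}+s\,n^{-2}.$$

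*Proof.* Restrict $\boldsymbol\Sigma$ to $A$. Fix $N\ge2K$, and put $x_v=\hat f_v(N)$ and $E_N=(\mathbf x^T\boldsymbol\Sigma^{\circ N}\mathbf x)^{1/2}$. For $0\le i\le N$ with $N-i$ even, Cauchy–Schwarz and Lemma 1 give

$$\Big|\sum_v\Sigma_{uv}^ix_v\Big|=\Big|\mathrm E\Big\{e_i(Z_u)\sum_vx_ve_i(Z_v)\Big\}\Big|\le(\mathbf x^T\boldsymbol\Sigma^{\circ i}\mathbf x)^{1/2}\le\sqrt s\,E_N .$$

For even $N$, take $i=0$. For odd $N$, use the odd polynomial

$$P(\rho)=\rho\sum_{i<K}c_i(1-\rho^2)^i,\qquad c_i=4^{-i}\binom{2i}i .$$

Its degree is below $2K$ and its coefficients have absolute sum at most $2^K$. For $0<\rho\le1$ the full series equals $1$. Since $c_i$ decreases, $|1-P(\rho)|\le(1-\rho^2)^K$, which is at most $b^{-2K}=n^{-2}$ at $\rho=\Sigma_{uv}$. In both cases,

$$\Big|\sum_vx_v\Big|\le2^K\sqrt sE_N+n^{-2}\sum_v|x_v| .$$

Take $\ell^2$ norms over $N\ge r^{-2}$ and use (3). □

**Lemma 3.** *Suppose $g$ satisfies (4) with an exponent $h>1$. Let $r'\le r\le1$ and $a\ge1$. Let $Z,Z'$ be jointly normal, standard, with correlation $\cos\theta$, where $0\le\theta\le\min(\pi/2,ar')$. Then*

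$$T_r\{g(Z)-g(Z')\}\le C_h\,a\kappa\,(r/r')^{h-1}T_{r'}(g).$$

*Proof.* By (3), the square of the left side is

$$\sum_{N\ge r^{-2}}2(1-\cos^N\theta)\hat g(N)^2\le2a^2\sum_{N\ge r^{-2}}\min(1,Nr'^2)\hat g(N)^2 .$$

For $r_i=2^{-i}r\ge r'$, the block $r_i^{-2}\le N<4r_i^{-2}$ contributes to the last sum at most

$$4(r'/r_i)^2T_{r_i}(g)^2\le4\kappa^2(r_i/r')^{2h-2}T_{r'}(g)^2 .$$

The remaining degrees contribute at most $T_{r'}(g)^2$. Sum the geometric series. □

Put $\tilde m_j=m_j\circ\Phi^{-1}$. By C2 and Jensen's inequality, $|F|\le B$, so $|\tilde m_j|\le B$. For positive depth, define

$$\beta_j(l,x)=2^{l/2}\int_0^1\psi\{2^l(y-x)\}\tilde m_j(y)\,dy .$$

**Lemma 4.** *Assume C1–C3.*

*(a) If $\theta=\vartheta(j,\mathcal M_*)>0$, then $|\beta_j(l,x)|\le Cs\{\theta\,\nu(l,x)\}^{-K}$.*

*(b) Let $w\ge b$. Suppose $|\beta_j(l,k2^{-l})|\le2\lambda$ for all integers $l,k$ with $2^l\le n/L$ and $\nu(l,k2^{-l})>w$. Then $T_{1/(bw)}(m_j)\le C\kappa^{3/2}b\lambda$.*

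*Proof.* Write $y=\Phi(z)$. Mills' ratio gives $\min(y,1-y)\asymp\varphi(z)/(1+|z|)$. By induction,

$$\tilde m_j^{(K)}(y)=\varphi(z)^{-K}\sum_{q=1}^KP_q(z)m_j^{(q)}(z)$$

for polynomials $P_q$ of degree at most $K-q$. Hence, if $|m_j^{(q)}(z)|\le Md^{-q}$ for $1\le q\le K$, then

$$|\tilde m_j^{(K)}(y)|\le CM\big[\varphi(z)\min\{d,(1+|z|)^{-1}\}\big]^{-K}. \tag{8}$$

The vanishing moments give $|\beta_j(l,x)|\le C2^{-l(K+1/2)}\sup|\tilde m_j^{(K)}|$, with the supremum over the support of the wavelet. Finally,

$$m_j(z)=\mu+\sum_{v\in\mathcal M_*}(f_v*\varphi_{\sigma_v})(\rho_vz),$$

where $\rho_v=\Sigma_{jv}$, $\sigma_v=\sin\vartheta(j,v)$, and $\varphi_\sigma$ is the $N(0,\sigma^2)$ law.

(a) Differentiating the Gaussian kernel gives $|m_j^{(q)}|\le Cs\theta^{-q}$. By (8), $|\tilde m_j^{(K)}(y)|\le Cs\{\theta\min(y,1-y)\}^{-K}$. On the support of the wavelet, $\min(y,1-y)\ge2^{-l}\nu(l,x)$. This proves (a).

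(b) We first claim that $|(f_v*\varphi_\sigma)^{(q)}(z)|\le C\kappa\,d_v(z)^{-q}$ for all $\sigma\ge0$ and $q\le K$. For $\sigma=0$ this is C3. Otherwise let $d=d_v(z)$, and split $f_v$ with a smooth cutoff equal to $1$ within $d/4$ of $z$ and to $0$ beyond $d/2$. The near part has $q$th derivative at most $C\kappa d^{-q}$. The far part contributes at most $\sigma^{-q}\int_{|t|\ge d/(4\sigma)}|\varphi^{(q)}(t)|\,dt\le Cd^{-q}$.

It follows that $|m_j^{(q)}(z)|\le C\kappa^2\min\{1,\operatorname{dist}(z,S)\}^{-q}$, where $S=\bigcup_{\rho_v\ne0}S_v/\rho_v$ has at most $\kappa^2$ points. Put $S'=\Phi(S)\cup\{0,1\}$. Since $\varphi\le e\varphi(z)$ within distance $(1+|z|)^{-1}$ of $z$, (8) yields

$$|\tilde m_j^{(K)}(y)|\le C\kappa^2\operatorname{dist}(y,S')^{-K}.$$

Expand $\tilde m_j$ in the periodized wavelet basis of $L^2[0,1]$, with coefficients $\beta_{lk}$. These equal $\beta_j(l,k2^{-l})$ when the depth is positive. Let $d_{lk}$ be $2^l$ times the distance from $S'$ to the supporting interval, taken modulo one. Using boundedness when $d_{lk}\le1$, we obtain $|\beta_{lk}|\le C\kappa^22^{-l/2}(1+d_{lk})^{-K}$. Since $\sum_k(1+d_{lk})^{-2}\le C\kappa^2$ and $K\ge4$,

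$$\sum_{l,k}|\beta_{lk}|^{2/K}\le C\kappa^3 .$$

Call a term *fine* if its depth exceeds $w$ or if $2^l>n/L$. Every fine coefficient is at most $C\lambda$, by the hypothesis or by $|\beta_{lk}|\le CB2^{-l/2}$. The fine part therefore has squared norm at most $C\kappa^3\lambda^{2-2/K}\le C\kappa^3b\lambda^2$.

Let $g_l$ be the sum of the other terms at level $l$. Then $|g_l^{(q)}|\le CB2^{lq}$. On its support $2^l\min(y,1-y)\le w+D$, so $2^l\varphi(z)\le Cw(1+|z|)$. The chain rule gives $|(g_l\circ\Phi)^{(K)}(z)|\le CBw^K(1+|z|)^K$. There are $O(\log n)$ such levels. By (2), their total contribution to $T_{1/(bw)}(m_j)$ is at most $CBb^{-K}\log n\le C\lambda$. □

**Lemma 5.** *Under C1 and C2, the following hold simultaneously with probability at least $1-1/n$.*

*(a) Let $j\le p$, $2^l\le n/L$ and $x\in[0,1]$. Let $i$ be the number of observations with $\Phi(Z_j)\le x$. If either $\nu(l,x)$ or $\nu(l,i/n)$ is at least $b$, then they are within a factor $2$ of each other, and $|\hat\beta_j(l,i)-\beta_j(l,x)|\le\lambda/2$.*

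*(b) For all pairs of covariates, $\hat\vartheta\le2\vartheta+CL/n$ and $\vartheta\le2\hat\vartheta+CL/n$.*

*Proof.* Let $U_{qj}=\Phi(Z_{qj})$. With probability at least $1-1/(2n)$, for all $j$ and all intervals $I\subset[0,1]$,

$$\Big|\frac1n\sum_qY_q1\{U_{qj}\in I\}-\int_I\tilde m_j\Big|\le CB\Big(\sqrt{|I|L/n}+L/n\Big), \tag{9}$$

and the same holds with $Y_q$, $\tilde m_j$ and $B$ replaced by $1$. For endpoints in $n^{-1}\mathbb Z$, this is Bernstein's inequality with a union bound. The two leftover grid cells of a general interval are controlled by the same inequality for $|Y_q|$.

The counting version of (9) gives $|\nu(l,i/n)-\nu(l,x)|\le C\{1+\sqrt{\nu(l,x)+D}\}$, which proves the claim about depths. Next, writing $\psi(t)=-\int_t^D\psi'$,

$$\hat\beta_j(l,i)-\beta_j(l,x)=-2^{l/2}\int_0^D\psi'(t)\Big\{\frac1n\sum_{i<q\le i+n2^{-l}t}Y_{j,(q)}-\int_x^{x+2^{-l}t}\tilde m_j\Big\}dt .$$

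For fixed $t$, the observations in the sum are those in some interval $I=(x,x']$. The counting version of (9) gives $\big||I|-2^{-l}t\big|\le C\sqrt{2^{-l}L/n}$. By (9) and $|\tilde m_j|\le B$, the expression in braces is at most $CB\sqrt{2^{-l}L/n}$ in absolute value. This proves (a) for large $C_0$. Numerical errors of order $1/n$ in the coefficients only change $C_0$.

The proportions of discordant and concordant pairs are U-statistics with $\{0,1\}$-valued kernels and means $\arccos(\pm\Sigma_{jj'})/\pi$. They obey the Chernoff bounds for $\lfloor n/2\rfloor$ independent trials (Hoeffding 1963, sec. 5). Since $\hat\vartheta/\pi$ is the smaller proportion, a union bound gives (b). □

## Appendix B. Proof of Proposition 2

Put

$$h=\max(H,1+1/K),\qquad r_*=\epsilon^{1/H},\qquad\epsilon_*=\epsilon\,r_*^{1-h}.$$

Then (4) holds with exponent $h$. Since $H\ge1/2$ and $n^{-1/2}\le\epsilon\le1$, we have $r_*\ge1/n$ and $\epsilon_*\le b\epsilon^\gamma$.

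*Step 1: clusters.* Add a vertex $o$ to $\mathcal M_*$. Give the edge $uv$ length $\vartheta(u,v)$ and the edge $uo$ length $r_u$. For $t\ge0$, let $\mathcal G_t$ be the graph of edges with length at most $t$. A *cluster* is a connected component of some $\mathcal G_t$ that does not contain $o$. Clusters are nested or disjoint, so there are at most $2s$ of them. The maximal ones partition $\mathcal M_*$.

Let $\delta_A>0$ be the length of the shortest edge leaving the cluster $A$. Then $\delta_A\le\min_{u\in A}r_u\le b^{-2}$, and $A$ has diameter at most $s\delta_A\le1/b$. The component of $\mathcal G_{\delta_A}$ containing $A$ is either a cluster, called the parent of $A$, or it contains $o$, in which case $A$ is maximal.

By replacing some pairs $(Z_v,f_v)$ with $(-Z_v,f_v(-\,\cdot))$, we may assume that all correlations within a maximal cluster are positive. Choose $u_A\in A$ for each cluster, and define

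$$f_A=\sum_{v\in A}f_v,\qquad F_A=\sum_{v\in A}f_v(Z_v),\qquad V_A=\delta_A^{1-h}\,T_{\delta_A}(f_A).$$

Let $V(t)=\max\{V_A:\delta_A\le t\}$, with $V(t)=0$ if there is no such cluster. If $\delta_A\le r_*$, the first part of C4 gives

$$V_A\le s\kappa\,\delta_A^{1-h+H}\le\kappa^2\epsilon_*. \tag{10}$$

If $A$ has parent $A^+$, put $W_A=f_A(Z_{u_A})-f_A(Z_{u_{A^+}})$. The angle between these two variables is at most $s\delta_A$, so Lemma 3 gives

$$T_r(W_A)\le Cs\kappa\,r^{h-1}V_A,\qquad\delta_A\le r\le1. \tag{11}$$

Within a minimal cluster all the $Z_v$ coincide. Induction over the nested clusters therefore gives

$$F_A=f_A(Z_{u_A})+\sum_{A'\subsetneq A}W_{A'}, \tag{12}$$

where the sum is over clusters.

*Step 2: a recursion for $V$.* Fix a cluster $A$ with $\delta=\delta_A>r_*$. Put $\ell=2\sqrt{\log n}$ and $r=\delta/\ell$. For $u\in A$, $v\in\mathcal M_*\setminus A$ and $N\ge r^{-2}$, we have $|\Sigma_{uv}|^N\le e^{-N\delta^2/2}\le n^{-2}$. Since $r\le r_u$, Mehler's identity gives

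$$T_r\{\mathrm E(F_A\mid Z_u)\}\le T_r(m_u)+sn^{-2}\le2\epsilon,\qquad u\in A. \tag{13}$$

Let $A_1,A_2,\dots$ be the components of $\mathcal G_{\delta/b}$ inside $A$. They satisfy $\delta/b<\delta_{A_i}\le\delta$, and each of their proper subclusters $A'$ has $\delta_{A'}\le\delta/b\le r$. Applying (12) to each $A_i$ and using (11), we obtain

$$F_A=\sum_if_{A_i}(Z_{u_{A_i}})+W,\qquad T_r(W)\le Cs^2\kappa\,\delta^{h-1}V(\delta/b).$$

Also, by (4),

$$T_r(f_{A_i})\le T_\delta(f_{A_i})\le\kappa(\delta/\delta_{A_i})^h\delta_{A_i}^{h-1}V(\delta)\le\kappa b\,\delta^{h-1}V(\delta).$$

Take the inner product of the decomposition of $F_A$ with the projection of $F_A$ on degrees $N\ge r^{-2}$. The $i$th term depends only on $Z_{u_{A_i}}$, so by (13) it contributes at most $2\epsilon T_r(f_{A_i})$. Hence

$$T_r(F_A)^2\le2\epsilon s\kappa b\,\delta^{h-1}V(\delta)+T_r(F_A)T_r(W),$$

and therefore

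$$T_r(F_A)\le\{2\epsilon s\kappa b\,\delta^{h-1}V(\delta)\}^{1/2}+T_r(W).$$

On the other hand, (4) and Lemma 2 give

$$T_\delta(f_A)\le\kappa\ell^hT_r(f_A)\le\kappa\ell^h\{2^K\sqrt s\,T_r(F_A)+\epsilon\}.$$

Multiply by $\delta^{1-h}$ and use $\epsilon\delta^{1-h}\le\epsilon_*$. With $Q=C\kappa^5\ell^h$, this yields

$$V_A\le Q\big[\{b\epsilon_*V(\delta)\}^{1/2}+V(\delta/b)+\epsilon_*\big].$$

By (10), the same inequality holds when $\delta_A\le r_*$. Maximize over $\delta_A\le t$ and use $Q\{b\epsilon_*V(t)\}^{1/2}\le\{Q^2b\epsilon_*+V(t)\}/2$. The result is

$$V(t)\le3Q^2b\epsilon_*+2Q\,V(t/b).$$

Iterate $K$ times from $t=1$. Since $b^{-K}=1/n\le r_*$, (10) bounds the last term. Powers of $\ell$ are at most $Cb$, so

$$V(1)\le CQ^{K+2}b\epsilon_*\le C\kappa^{5K+10}b^3\epsilon^\gamma. \tag{14}$$

*Step 3: substitution.* Let $A$ be maximal. In $\mathcal G_{\delta_A}$, a path joins $u_A$ to some $v$ with $r_v\le\delta_A$. Thus

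$$\min\{1,\vartheta(u_A,\mathcal M)\}\le(s+a)\delta_A\le2a\delta_A .$$

If $2a\delta_A<1$, replace $f_A(Z_{u_A})$ by $f_A(\pm Z_j)$, where $j\in\mathcal M$ is nearest to $u_A$ and the sign is that of their correlation. Lemma 3 with $r=1$ bounds the $L^2$ error by $Ca\kappa V_A$. Otherwise, replace $f_A(Z_{u_A})$ by its mean. By (4), the error is $T_1(f_A)\le\kappa V_A/\delta_A\le2a\kappa V_A$.

Finally, discard the terms $W_{A'}$ in (12). They have mean zero, so by (11) their norms sum to at most $Cs^2\kappa V(1)$. Altogether $\mathcal R(\mathcal M)^{1/2}\le C\kappa^2aV(1)$, and (14) completes the proof. □

## Appendix C. Proof of Theorem 1

We work on the event of Lemma 5.

*Size.* Suppose $w_j\ge b$, and take a surviving coefficient $(l,i)$ of depth $w_j$. Let $x$ be the $i$th order statistic of $\Phi(Z_j)$. Lemma 5 gives $\nu(l,x)\ge w_j/2$ and $|\beta_j(l,x)|\ge\lambda/2\ge n^{-1/2}$. By Lemma 4(a) and $s\le n$,

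$$\vartheta(j,\mathcal M_*)\le C(s\sqrt n)^{1/K}/w_j\le Cb^{3/2}/w_j .$$

Since $w_j\le n/L$, Lemma 5(b) provides $v(j)\in\mathcal M_*$ with $\hat\vartheta\{j,v(j)\}\le b^2/w_j$.

The function $\hat\vartheta$ is a multiple of a Hamming distance modulo a global sign change, so it obeys the triangle inequality. Suppose $j'$ is selected before $j$ is visited and $v(j)=v(j')$. Then $\hat\vartheta(j,j')\le2b^2/w_j$, and $j$ is rejected. Hence $v$ is injective on $\hat{\mathcal M}$, and $|\hat{\mathcal M}|\le s$.

*Risk.* For $u\in\mathcal M_*$, put $w=2\max(w_u,b)$ and $r_u=1/(bw)\le b^{-2}$. Consider a population coefficient with depth above $w$ and $2^l\le n/L$. Its empirical counterpart has depth above $w_u$ and so does not survive. The population coefficient is therefore at most $3\lambda/2$. Lemma 4(b) gives

$$T_{r_u}(m_u)\le\epsilon:=C\kappa^{5/2}b\sqrt{L/n}.$$

If $w_u\ge b$, then $u$ was either selected or rejected because of a selected neighbor. Lemma 5(b) then gives $\vartheta(u,\hat{\mathcal M})\le Cb^2/w_u\le Cb^3r_u$. If $w_u<b$, then $b^3r_u\ge1$.

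When $\kappa\le b$ and $\epsilon\le1$, Proposition 2 applies with $a=Cb^3$. It gives

$$\mathcal R(\hat{\mathcal M})^{1/2}\le C\kappa^{5K+15}b^7(L/n)^{\gamma/2},$$

which is (5). When $\kappa>b$ or $\epsilon>1$, (5) follows from $\mathcal R(\hat{\mathcal M})\le\operatorname{var}F\le\kappa^2$. □

## Appendix D. Proof of Theorem 2

In the lower bounds, constants may also depend on $f,\eta,\Lambda$.

*The case $H\le1$.* Take $p=\lceil10\Lambda\rceil$, $\boldsymbol\Sigma=\mathbf I$ and $s=1$. When $Y=\varepsilon$, some $j$ has $P(j\in\hat{\mathcal M},\,|\hat{\mathcal M}|\le\Lambda)\le1/10$. By Pinsker's inequality, the sample from the model with $a_j=1/(5\sqrt n)$ is within total variation $1/10$ of this one. In that model, with probability at least $4/5$, the list is too long or omits $j$. Omitting $j$ costs $T_1(f)^2/(25n)$, which contradicts (7) for large $n$.

*The case $H>1$.* We use the following theorem of Bellare et al. (1993), in the form stated by Arora et al. (1997). An instance consists of a family $\mathcal A$ of nonempty subsets of $\{1,\dots,d\}$ and an integer $k$. For every fixed $\Gamma>1$, it is NP-hard to distinguish instances in which some $k$ members of $\mathcal A$ partition $\{1,\dots,d\}$ from instances in which every cover has more than $\Gamma k$ members.

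Fix an integer $q>H$ and put $\Gamma=\Lambda q$. By solving a Vandermonde system, choose $c_1,\dots,c_q$ and $c_*>0$ with

$$\sum_i|c_i|=1,\qquad\sum_ic_i\,i^m=c_*1\{m=1\},\quad 0\le m<q .$$

Let $\xi_0,\dots,\xi_d$ be independent standard normal variables, and put $\zeta_A=|A|^{-1/2}\sum_{v\in A}\xi_v$. Let $r=c'n^{-1/(2H)}$, with $c'$ small. The $p=q|\mathcal A|$ covariates are

$$Z_{A,i}=\xi_0\cos(ir)+\zeta_A\sin(ir),\qquad A\in\mathcal A,\ 1\le i\le q .$$

If $\mathcal A_*$ is a partition with $k$ members, define

$$F=\frac1d\sum_{A\in\mathcal A_*}\sqrt{|A|}\sum_ic_if(Z_{A,i}).$$

This is a model (6) with $s=qk$. Let $P=\sum_{N<r^{-2}}\hat f(N)e_N$, and define

$$\tilde F=\frac{c_*r}d\,P'(\xi_0)\sum_{v=1}^d\xi_v .$$

The function $\tilde F$ does not depend on the partition. We show that it is close to $F$.

The process $t\mapsto e_N(\xi_0\cos t+\zeta_A\sin t)$ has covariance $\cos^N(t-t')$. The squared $L^2$ norm of its $q$th derivative is thus the $2q$th moment of a sum of $N$ random signs, which is at most $CN^q$. Apply Taylor's theorem for $N<r^{-2}$ and the triangle inequality for larger $N$. Since different degrees are orthogonal,

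$$\Big\|\sum_ic_if(Z_{A,i})-c_*rP'(\xi_0)\zeta_A\Big\|^2\le C\sum_N\min\{1,(Nr^2)^q\}\hat f(N)^2\le Cr^{2H}.$$

The last step sums over dyadic blocks, using $T_r(f)=O(r^H)$ and $q>H$. Because $\sum_{A\in\mathcal A_*}\sqrt{|A|}\zeta_A=\sum_{v=1}^d\xi_v$, we get $\|F-\tilde F\|\le Cr^H$. The Kullback–Leibler divergence between samples with regression functions $F$ and $\tilde F$ is at most $Cnr^{2H}$. For small $c'$, their total variation distance is at most $1/10$.

Suppose the sets $A$ occurring in a list $\mathcal M$ fail to cover some element $v$. Then no function of the listed covariates depends on $\xi_v$. For small $r$ we have $\|P'\|\ge T_1(f)/2$, so

$$\mathcal R(\mathcal M)^{1/2}\ge\frac{c_*r}d\|P'\|-Cr^H\ge\frac{cr}d-Cr^H .$$

Take $n$ to be a sufficiently large fixed polynomial in the size of the instance. Since $H>1$, we then have

$$\mathcal R(\mathcal M)\ge cd^{-2}n^{-1/H}>\Lambda p^\Lambda n^{-1/H-\eta}.$$

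Thus any list satisfying (7) yields a cover with at most $\Gamma k$ members.

The reduction draws $n$ observations with response $\tilde F+\varepsilon$ and runs the rule with $s=qk$. It accepts if the output yields such a cover. If a partition exists, it accepts with probability at least $2/3-1/10$. If all covers are larger than $\Gamma k$, it never accepts.

The polynomial $P$ has degree polynomial in $n$. Its coefficients and the number $r$ depend only on the instance size, so they can be supplied as advice to polynomially many bits. Each observed coordinate has a bounded density. The rounded sample can therefore be generated in polynomial time with total variation error below $1/20$. Amplifying the success probability and fixing the random bits gives polynomial-size circuits for an NP-hard problem.

*Exhaustive search.* Minimize the residual sum of squares over functions $G$ of the form (6) with at most $s$ terms and coefficients in $n^{-2}\mathbb Z$. There are at most $\exp(CsL)$ of them, and one lies within $1/n$ of $F$. The excess loss $(Y-G)^2-(Y-F)^2$ has mean $\|G-F\|^2$. It satisfies Bernstein's moment condition with variance factor $C\|G-F\|^2$ and constant scale. A union bound shows that, with probability at least $1-1/n$, its empirical mean differs from $\|G-F\|^2$ by at most $\|G-F\|^2/2+CsL/n$ for every $G$. The minimizer thus has $\|G-F\|^2\le CsL/n$. □

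## Appendix E. Proof of Proposition 1

Here constants depend on $\alpha,t_0,K$. Condition C3 follows by differentiation in each case. Put $q=\lfloor H\rfloor+1$. Let $\Delta_y^q$ be the $q$th forward difference with step $y$, and define

$$\omega(\delta)=\sup_{0<y\le\delta}\|\Delta_y^qg\|_{L^2[-t_0-q,\,t_0]},\qquad\delta\le1 .$$

*A criterion.* We claim that if, for some $M\ge1$,

$$T_r(g)\le M(r/\delta)^H\omega(\delta),\qquad0<\delta\le r\le1, \tag{15}$$

then (4) holds with constant $CM^C$.

Let $P$ be the part of $g$ with Hermite degree below $r'^{-2}$, and let $\delta\le r'$. Splitting the degrees into dyadic blocks and using (15) gives

$$\|P^{(q)}\|\le C\sum_{i\ge0:\,2^{-i}\ge r'}2^{iq}\,T_{2^{-i}}(g)\le CMr'^{H-q}\delta^{-H}\omega(\delta).$$

The Gaussian density is bounded below on $[-t_0-q,t_0+q]$. Therefore

$$\omega(\delta)\le CT_{r'}(g)+C\delta^q\|P^{(q)}\|\le CT_{r'}(g)+CM(\delta/r')^{q-H}\omega(\delta).$$

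The choice $\delta=r'(2CM)^{-1/(q-H)}$ gives $\omega(\delta)\le2CT_{r'}(g)$. Substituting this in (15) proves the claim.

*Case (a).* Now $q=\alpha+1$. A partial sum $g$ is constant on each side of $[-t_0,t_0]$. Its $q$th distributional derivative consists of at most $k$ point masses $a_i$ at points $t_i$, with $|a_i|\le2$. Put $S(x)=\sum_ia_i\exp(\sqrt{-1}\,t_ix)$. Plancherel's theorem, with averaging over $y\in(0,\delta)$ for the lower bound, gives

$$\omega(\delta)^2\asymp\int\min(\delta,|x|^{-1})^{2q}|S(x)|^2dx\asymp\delta^{2H}\int\frac{|S(x/\delta)|^2}{(1+x^2)^q}\,dx .$$

In particular, $\omega(\delta)\le Ck\delta^H$.

For standard normal $\xi$, we have $\mathrm E|S(\sigma\xi)|^2=\mathbf a^T\mathbf A_\sigma\mathbf a$, where $\mathbf A_\sigma$ has entries $\exp\{-\sigma^2(t_i-t_{i'})^2/2\}$. If $\sigma'\ge\sigma$, then $\mathbf A_{\sigma'}=\mathbf A_\sigma\circ\mathbf A_{\sigma''}\circ\mathbf A_{\sigma''}$ with $2\sigma''^2=\sigma'^2-\sigma^2$. Lemma 1 gives $\mathbf A_{\sigma'}\succeq\mathbf A_\sigma/k$. Since $(1+x^2)^{-q}$ is a positive mixture of centered Gaussian densities,

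$$\omega(r)\le C\sqrt k\,(r/\delta)^H\omega(\delta),\qquad\delta\le r.$$

Both parts of C4 now follow once $T_r(g)\le C\omega(r)$. Steklov averaging (DeVore and Lorentz 1993, chap. 6) writes $g=g_1+g_2$ with

$$\|g_1\|_{L^2(\mathbb R)}+r^q\|g_2^{(q)}\|_{L^2(\mathbb R)}\le C\omega(r).$$

Together with (2), this settles the case $r^{-2}\ge q$. For larger $r$, use

$$g(z)-g(-\infty)=\sum_{i\ge0}\binom{i+q-1}{q-1}\Delta_r^qg\{z-(i+q)r\}.$$

For $z\le t_0+1$ the sum has a bounded number of nonzero terms, and $g$ is constant beyond $t_0$. Hence $T_r(g)\le T_1(g)\le C\omega(r)$.

*Case (b).* Let $g$ be a nonempty partial sum. Split each singular term with a smooth cutoff at distance of order $r$ from its singular point. The near parts have total norm at most $Ck^Cr^H$. The rest of $g$ has $q$th derivative of norm at most $Ck^Cr^{H-q}$. By (2), or by boundedness when $r^{-2}<q$, we get $T_r(g)\le Ck^Cr^H$.

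Choose one term $\chi(z)(z-t)_+^\alpha$ of $g$. If $z+q\delta\in[t+\delta/2,t+\delta)$, only the last node of the difference exceeds $t$. For $\delta\le ck^{-C}$, the separation of the singular points gives

$$\Delta_\delta^qg(z)=\chi(z+q\delta)(z+q\delta-t)^\alpha+O(k^C\delta^q).$$

Since $q>\alpha$, this is at least $c\delta^\alpha/k$ in absolute value, after decreasing the bound on $\delta$ by another factor polynomial in $k$. A reflected term is handled with the first node. As $\omega$ is increasing, $\omega(\delta)\ge ck^{-C}\delta^H$ for all $\delta\le1$. This proves (15).

*Case (c).* The points $\pm t_i$ are separated, so the argument of case (b) applies to both the even part $f_e$ and the odd part $f_o$ of $f$. Every partial sum has the form $af_e+a'f_o$, and

$$T_r(af_e+a'f_o)^2=a^2T_r(f_e)^2+a'^2T_r(f_o)^2 .$$

Hence C4 holds. □
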